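\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cl}{\mathrm{c}^{\downarrow}}
\newcommand{\cu}{\mathrm{c}^{\uparrow}}
\newcommand{\cert}{\mathrm{cert}}

\title{Why Are Proxy Certificates Valid?\\
A Short Proof of Robust Conformal Risk Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proxy certificates replace an expensive robustness check by one noisy model
evaluation. Their validity rests on a theorem of Zargarbashi, Akhondzadeh and
Bojchevski: a threshold calibrated on clean data, with either one or many noise
samples per point, controls the expected loss under attack. The existing proof
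treats the two rules separately. One needs Lagrangian duality, Jensen's
inequality and an inversion identity. The other needs an infinite-sample oracle,
a union bound and a second round of sampling. We give one short proof for both.
A leave-one-out inequality bounds the mean of the statistic used for calibration,
and an affine inequality at a single input compares that mean with the worst-case
risk. No external theorem is invoked. The proof also shows that the second round
of sampling is unnecessary, and that the confidence required of each Monte Carlo
bound need not grow with the calibration set.
\end{abstract}

\section{Introduction}

Certifying a prediction by randomized smoothing \citep{cohen} takes thousands of
model evaluations. \citet{proxc} move this cost to a calibration set. Their
method, ProxC, tunes a cheap proxy so that it approves a successfully attacked
input with probability at most $\alpha$. The guarantees of all its variants come
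from their Proposition~1, a robust form of conformal risk control (CRC) with two
calibration rules: single-sample and calibration-heavy.

Each rule has its own proof. For the single-sample rule, following \citet{rcp1},
one applies CRC, solves a Lagrangian dual to show that the smoothing bound is
concave, applies Jensen's inequality, and inverts the bound. For the heavy rule,
one applies CRC to an exact risk that the algorithm cannot compute, and then asks
that $n$ confidence bounds all hold at the selected threshold. That threshold
depends on the samples behind the bounds. \citet{proxc} point out this difficulty
and resolve it by changing the algorithm to a two-phase procedure, which has a
further proof (their Proposition~4).

We treat both rules at once. Imagine that the clean test point is sampled in the
same way as a calibration point. By symmetry, its statistic at the selected
threshold has mean at most the calibration level. Its noise plays no part in the
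selection, so it remains only to compare the mean statistic with the worst-case
risk at a \emph{fixed} input and a \emph{fixed} threshold. This takes one line for
the heavy rule, and a mixture of two tests for the single-sample rule.
Table~\ref{tab:compare} lists what is removed.

\begin{table}[h]
\centering
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\small
\begin{tabular}{lp{6.3cm}p{4.4cm}}
\toprule
 & \citet{proxc} & This paper\\
\midrule
Calibration & CRC theorem, cited for each rule
 & One chain of inequalities, (\ref{eq:loo})\\
\addlinespace
Single-sample & Likelihood-ratio optimizer, strong duality, concavity, Jensen,
 $\cu(\cl(\alpha))=\alpha$ & A mixture of two tests, (\ref{eq:slopes})\\
\addlinespace
Heavy & Infinite-sample oracle, union bound, independent validation samples,
 comparison of thresholds & One line, (\ref{eq:heavy})\\
\bottomrule
\end{tabular}
\end{table}

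The individual devices have precedents. Calibrating on a Monte Carlo statistic and
paying for its error only at the test point is the idea of \citet{yan} for
prediction sets. Our leave-one-out step is a variant of the proof of CRC
\citep{crc,stable}, and mixing tests is classical. Our contribution is to reduce
both rules to one affine inequality; Appendix~\ref{sec:related} gives a fuller
comparison.

\section{Background}

\paragraph{Problem setup.}
The clean points $x_1,\dots,x_{n+1}$ are exchangeable, with $n\ge1$. The first $n$
are used for calibration. An adversary replaces the last by a point of a nonempty
set $\B(x_{n+1})$. We write $x+\epsilon$ for a noisy copy of $x$, whether or not
the noise is additive. Noise is independent of the data, and all functions below
are assumed jointly measurable.

\paragraph{Loss.}
The loss $L_x(z,\lambda)\in\{0,1\}$ is non-increasing and right-continuous in
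$\lambda\in[0,1]$, with $L_x(z,1)=0$. The subscript is the clean point, which
\citet{proxc} call the anchor. It may carry a tag, such as a label, that the noise
and the set $\B$ ignore. Their Proposition~1 is the case where $L_x$ does not
depend on $x$. Allowing the dependence costs nothing, and the applications need
it.

\paragraph{Objective.}
Define the smoothed loss and its worst case by
\[
 p_x(z,\lambda)=\Pr_\epsilon[L_x(z+\epsilon,\lambda)=1],
 \qquad
 R(x,\lambda)=\sup_{\tilde x\in\B(x)}p_x(\tilde x,\lambda).
\]
Given $\alpha\in(0,1]$, we want a calibrated threshold $\lambda^*$ with
$\E[R(x_{n+1},\lambda^*)]\le\alpha$.

\subsection{Randomized Smoothing}
\label{sec:rs}

A \emph{test} is a measurable function $g$ with values in $[0,1]$, and $\mu(g)$ is
its mean under a law $\mu$. Model-agnostic bounds are computed from the laws
$\mu,\nu$ of the noisy copies of a canonical clean point and a canonical perturbed
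point:
\begin{equation}
\label{eq:bounds}
 \cl(v)=\inf\{\mu(g):\nu(g)=v\},
 \qquad
 \cu(\beta)=\sup\{\nu(g):\mu(g)=\beta\}.
\end{equation}
These are $\cl(v,\B^{-1})$ and $\cu(\beta,\B)$ in the notation of \citet{proxc}.
The canonical pair is part of the definition in \citet{rcp1}, and it is the pair
$(t,\tilde t)$ in the proof of Lemma~1 of \citet{proxc}.
Section~\ref{sec:scope} discusses bounds of other forms. The function $\cu$ is
non-decreasing: replacing $g$ by $(1-\theta)g+\theta$ raises its $\mu$-mean to any
larger value and does not lower its $\nu$-mean.

The theorem assumes that the bounds are \emph{certified}. For our loss this means
that, whenever $\tilde x\in\B(x)$,
\begin{equation}
\label{eq:certified}
 p_x(x,\lambda)\ge\cl\bigl(p_x(\tilde x,\lambda)\bigr),
 \qquad
 p_x(\tilde x,\lambda)\le\cu\bigl(p_x(x,\lambda)\bigr).
\end{equation}
For example, Gaussian noise and an $\ell_2$ ball of radius $r$ correspond to
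$\mu=\mathcal N(0,\sigma^2)$ and $\nu=\mathcal N(r,\sigma^2)$.

\subsection{Conformal Risk Control}

Each calibration point receives its own noise $\xi_i$, drawn i.i.d., and yields a
statistic $U_i(\lambda)=U(x_i,\xi_i,\lambda)$. For a level $b$, the threshold is
\begin{equation}
\label{eq:threshold}
 \lambda^*=\inf\Bigl\{\lambda\in[0,1]:
 1+\sum_{i=1}^nU_i(\lambda)\le(n+1)b\Bigr\},
 \qquad \inf\emptyset=1.
\end{equation}
The two rules of \citet{proxc} are the following.
\begin{itemize}
\item[(S)] \emph{Single-sample.} Here $\xi$ is one draw $\epsilon$,
$U(x,\epsilon,\lambda)=L_x(x+\epsilon,\lambda)$, and $b=\cl(\alpha)$.
\item[(H)] \emph{Calibration-heavy.} Here $\xi$ consists of $m$ draws, and
$b=\alpha-\delta$ with $\delta\in[0,1]$. The statistic is $U=\cu(\bar p)$, where
$\bar p$ is the Clopper--Pearson upper bound, at confidence $1-\delta/n$, computed
from the count $\sum_{l=1}^mL_x(x+\epsilon_l,\lambda)$. Thus, for each fixed $x$
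and $\lambda$,
\begin{equation}
\label{eq:ucb}
 \Pr_\xi\bigl[U(x,\xi,\lambda)\ge\cu(p_x(x,\lambda))\bigr]\ge1-\delta/n.
\end{equation}
\end{itemize}
In both rules $U$ lies in $[0,1]$. It is non-increasing and right-continuous in
$\lambda$, being a non-decreasing function of an integer count with those
properties. In (H) we may use any other statistic that has these properties and
satisfies (\ref{eq:ucb}).

\section{One Proof for Both Rules}

\subsection{Robust Conformal Risk Control}

\begin{proposition}[{\citealp[Proposition~1]{proxc}}]
\label{prop:main}
Under either rule, $\E[R(x_{n+1},\lambda^*)]\le\alpha$. In particular,
\[
 \E\bigl[L_{x_{n+1}}(\tilde x_{n+1}+\epsilon,\lambda^*)\bigr]\le\alpha
\]
for every attack $\tilde x_{n+1}\in\B(x_{n+1})$ chosen before the fresh noise
$\epsilon$ is drawn. The attack may depend on all the data and all the calibration
noise.
\end{proposition}

\begin{proof}
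The case $\alpha=1$ is trivial, and $b\le0$ gives $\lambda^*=1$ and zero risk. So
let $\alpha<1$ and $b>0$. We may set $U(\cdot,\cdot,1)=0$, since this does not
change $\lambda^*$. Write $u(x,\lambda)=\E_\xi[U(x,\xi,\lambda)]$. We show that
\begin{equation}
\label{eq:mean}
 \E[u(x_{n+1},\lambda^*)]\le b,
\end{equation}
and that there is a constant $s>0$ with
\begin{equation}
\label{eq:affine}
 s\,\bigl(R(x,\lambda)-\alpha\bigr)\le u(x,\lambda)-b
 \qquad\text{for all }x,\lambda.
\end{equation}
The proposition follows by taking the expectation of (\ref{eq:affine}) at
$(x_{n+1},\lambda^*)$.

\medskip\noindent\emph{Proof of (\ref{eq:mean}).}
For the analysis only, give the clean test point its own independent noise
$\xi_{n+1}$ and statistic $U_{n+1}$. Let $\lambda_j$ be the threshold
(\ref{eq:threshold}) computed from the $n$ points other than $j$, so that
$\lambda_{n+1}=\lambda^*$. Let $\lambda_k$ be the smallest of these thresholds. If
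$\lambda_k<1$, it satisfies its defining constraint by right-continuity, and
\begin{equation}
\label{eq:loo}
 \sum_{j=1}^{n+1}U_j(\lambda_j)
 \le\sum_{j=1}^{n+1}U_j(\lambda_k)
 \le1+\sum_{j\ne k}U_j(\lambda_k)\le(n+1)b.
\end{equation}
If $\lambda_k=1$, the leftmost sum is zero. By exchangeability its $n+1$ terms have
the same mean, so $\E[U_{n+1}(\lambda^*)]\le b$. This is (\ref{eq:mean}), because
$\xi_{n+1}$ is independent of $(x_{n+1},\lambda^*)$.

\medskip\noindent\emph{Proof of (\ref{eq:affine}) for (H).}
Fix $x$ and $\lambda$. By (\ref{eq:certified}) and (\ref{eq:ucb}), $U\ge R$ with
probability at least $1-\delta/n$ (at $\lambda=1$ both are zero). Hence
\begin{equation}
\label{eq:heavy}
 u\ge(1-\delta/n)R\ge R-\delta,
\end{equation}
which is (\ref{eq:affine}) with $s=1$.

\medskip\noindent\emph{Proof of (\ref{eq:affine}) for (S).}
Take any tests $g,g'$ with $\nu(g)=\alpha+t$ and $\nu(g')=\alpha-t'$, where
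$t,t'>0$. The test $(t'g+tg')/(t+t')$ has $\nu$-mean $\alpha$, so its $\mu$-mean is
at least $\cl(\alpha)=b$. Rearranging,
\begin{equation}
\label{eq:slopes}
 \frac{b-\mu(g')}{\alpha-\nu(g')}\le\frac{\mu(g)-b}{\nu(g)-\alpha}.
\end{equation}
Let $s$ be the supremum of the left side over $g'$. It is positive (take
$g'\equiv0$) and finite (take $g\equiv1$). Since $s$ lies between the two sides of
(\ref{eq:slopes}), every test with $\nu$-mean $v\ne\alpha$ has $\mu$-mean at least
$b+s(v-\alpha)$. Thus $\cl(v)\ge b+s(v-\alpha)$ for all $v$, with equality at
$v=\alpha$. By (\ref{eq:certified}),
\[
 u(x,\lambda)=p_x(x,\lambda)\ge b+s\bigl(p_x(\tilde x,\lambda)-\alpha\bigr)
 \qquad\text{for all }\tilde x\in\B(x).
\]
The supremum over $\tilde x$ gives (\ref{eq:affine}).
\end{proof}

This completes the proof of the main theorem. The rest of the paper records its
consequences and examines its hypotheses.

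\paragraph{One round of sampling suffices.}
Rule (H) searches for $\lambda^*$ on the same samples that produce the confidence
bounds. This is harmless, because the proof uses (\ref{eq:ucb}) only for
$\xi_{n+1}$. The two-phase procedure of \citet{proxc} is also covered. It returns
either $1$ or a value that satisfies the constraint in (\ref{eq:threshold}) on the
validation samples. Its output is therefore at least the $\lambda^*$ of those
samples, and $R$ is non-increasing in $\lambda$.

\paragraph{Less confidence suffices.}
Let $0<\delta<\alpha$, and weaken the confidence in (\ref{eq:ucb}) to
$1-\delta/\alpha$. Then $u\ge(1-\delta/\alpha)R$, which is (\ref{eq:affine}) with
$s=1-\delta/\alpha$ and the same $b=\alpha-\delta$. For $\alpha=0.05$,
$\delta=0.001$ and $n=400$, each bound needs confidence $98\%$ in place of
$99.99975\%$.

\paragraph{Exact bounds.}
The function $R(x,\cdot)$ is itself right-continuous. Indeed, for $\lambda<1$,
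\[
 \sup_{\lambda'>\lambda}R(x,\lambda')
 =\sup_{\tilde x\in\B(x)}\,\sup_{\lambda'>\lambda}p_x(\tilde x,\lambda')
 =R(x,\lambda)
\]
by monotone convergence. So (\ref{eq:mean}) applies to $U=R$, and calibrating $R$
at a level $b>0$ gives risk at most $b$. The same holds for any upper bound on $R$,
monotone or not, because it can only raise the threshold.

\subsection{The Proxy Certificate}

Let $f$ be a classifier. Let $\cert(x)\in\{0,1\}$ be a sound certificate, so that
$\cert(x)=1$ forces $f(\tilde x)=f(x)$ for all $\tilde x\in\B(x)$. Let the proxy
$\hat h(z,\lambda)\in\{0,1\}$ be non-increasing and right-continuous in $\lambda$,
with $\hat h(z,1)=0$.

\begin{proposition}[{\citealp[Proposition~2]{proxc}}]
Put $L_x(z,\lambda)=(1-\cert(x))\,\hat h(z,\lambda)$. Compute $\lambda^*$ by (S),
by (H), or by (\ref{eq:threshold}) with $b=\alpha$ and
$U_i(\lambda)=(1-\cert(x_i))\,C(x_i,\lambda)$, where
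$C(x,\lambda)\ge\sup_{\tilde x\in\B(x)}
\Pr_\epsilon[\hat h(\tilde x+\epsilon,\lambda)=1]$. Then
\[
 \E\Bigl[\sup_{\tilde x\in\B(x_{n+1})}\I\{f(\tilde x)\ne f(x_{n+1})\}\,
 \Pr_\epsilon[\hat h(\tilde x+\epsilon,\lambda^*)=1]\Bigr]\le\alpha.
\]
\end{proposition}

\begin{proof}
Soundness gives $\I\{f(\tilde x)\ne f(x)\}\le1-\cert(x)$ on $\B(x)$, so the
supremum is at most $R(x_{n+1},\lambda^*)$. Proposition~\ref{prop:main} handles the
first two rules. In the third, $U_i$ is an exact upper bound on $R(x_i,\cdot)$.
\end{proof}

\subsection{Augmented Inference}

The last variant of ProxC predicts and approves from the same noisy copy.

\begin{proposition}[{\citealp[Proposition~3]{proxc}}]
Put $L_x(z,\lambda)=\I\{f(z)\ne f(x)\}\,\hat h(z,\lambda)$ and compute $\lambda^*$
by (S). Then
\[
 \E\Bigl[\sup_{\tilde x\in\B(x_{n+1})}
 \Pr_\epsilon\bigl[f(\tilde x+\epsilon)\ne f(x_{n+1}),\
 \hat h(\tilde x+\epsilon,\lambda^*)=1\bigr]\Bigr]\le\alpha.
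\]
\end{proposition}

\begin{proof}
The supremum equals $R(x_{n+1},\lambda^*)$. Apply Proposition~\ref{prop:main}.
\end{proof}

\subsection{Scope of the Proof}
\label{sec:scope}

Two conventions appear in the proof and construction of \citet{proxc}, though not
in the wording of their Proposition~1: the canonical pair, and the form of the
confidence bounds. We explain why adopting them does not weaken the result.

\paragraph{Other smoothing bounds.}
Rule (H) uses only that $\cu$ is certified and non-decreasing. For (S), the earlier
proof uses that $\cu$ is concave and that $\cu(b)=\alpha$, where $b=\cl(\alpha)$.
If these are assumed in place of (\ref{eq:bounds}), a tangent at $b$ gives
$R\le\cu(u)\le\alpha+\tau(u-b)$. In the nontrivial case $b>0$, $\alpha<1$, the
identity $\cu(1)=1$ forces $b<1$ and $\tau>0$. This is (\ref{eq:affine}) with
$s=1/\tau$. More generally, our argument applies whenever the single-sample
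guarantee is true, and some condition beyond (\ref{eq:certified}) is needed for it
to be true.

\begin{proposition}
\label{prop:scope}
(i) Fix the noise, the sets $\B$, and $\alpha,b\in(0,1)$. Suppose single-sample
calibration at level $b$ gives $\E[R(x_{n+1},\lambda^*)]\le\alpha$ for every $n$,
every law of i.i.d.\ tagged points, and every loss $L_x$. Then (\ref{eq:affine})
holds, with one $s>0$ for all losses.

(ii) There are certified bounds, not of the form (\ref{eq:bounds}), with
$\cu(\cl(\alpha))=\alpha$ for which rule (S) has risk above $\alpha$. The loss can
be taken not to depend on the anchor.
\end{proposition}

The proof is in Appendix~\ref{sec:proofs}. Part (ii) does not affect the Gaussian
or token-insertion bounds used by \citet{proxc}. The latter has the form
$\cl(v)=\kappa v$, which is (\ref{eq:bounds}) with $\mu=\mathrm{Bernoulli}(\kappa)$
and $\nu=\mathrm{Bernoulli}(1)$.

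\paragraph{Other confidence bounds.}
Some link between different values of $\lambda$ is unavoidable. If the bounds
failed independently at infinitely many values, the search would find one where all
$n$ fail. Reusing the samples, as in (H), supplies the link through monotonicity.
Bounds that hold for all $i$ and $\lambda$ at once, with probability $1-\delta$,
need not be monotone. On that event their threshold is at least the one obtained
from $R$ at level $\alpha-\delta$, so the risk is at most $(\alpha-\delta)+\delta$.

\paragraph{Limitations.}
The guarantee is still an average over the clean test point, the calibration set
and the noise. It needs exchangeable clean points and test noise hidden from the
adversary. The loss may depend on the attacked point only through its noisy copy.
We have not measured the practical gain from the lower confidence level.

\section{Conclusion}

Both calibration rules of ProxC are valid for the same reason. Symmetry bounds the
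mean of the calibration statistic at the test point, and an increasing affine
function of that mean bounds the worst-case risk. A new calibration statistic that
is bounded in $[0,1]$, non-increasing and right-continuous can therefore be
justified by checking (\ref{eq:affine}) at a fixed input and threshold.

\appendix

\section{Proofs}
\label{sec:proofs}

Nothing in this appendix is used in the proofs of Propositions 1--3.

\begin{proof}[Proof of Proposition~\ref{prop:scope}]
(i) Let $K$ be the set of pairs
$(\beta,v)=(\Pr[x+\epsilon\in A],\Pr[\tilde x+\epsilon\in A])$, over all $x$, all
$\tilde x\in\B(x)$ and all measurable $A$. It contains $(0,0)$ and $(1,1)$.

We claim that no convex combination $(\bar\beta,\bar v)$ of two pairs in $K$ has
$\bar\beta<b$ and $\bar v>\alpha$. Suppose one does, and let the pairs come from
$(x^{(j)},\tilde x^{(j)},A_j)$ for $j=1,2$. Draw the data i.i.d.\ from the two
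points $x^{(j)}$, tagged by $j$, with the weights of the combination. At tag $j$,
use the loss $\I\{z\in A_j,\ \lambda<1\}$. Since $\bar\beta<b$, the law of large
numbers gives $\Pr[\lambda^*=0]\to1$ as $n\to\infty$. The risk is at least
$\bar v\Pr[\lambda^*=0]$, which exceeds $\alpha$ for large $n$. This proves the
claim.

Now take two pairs with $v'\le\alpha<v$. Their combination with $\bar v=\alpha$ has
$\bar\beta\ge b$, since otherwise a little more weight on $(\beta,v)$ would
contradict the claim. If $v'=\alpha$, this says $\beta'\ge b$. If $v'<\alpha$, it
says
\[
 \frac{b-\beta'}{\alpha-v'}\le\frac{\beta-b}{v-\alpha}.
\]
As after (\ref{eq:slopes}), the supremum $s$ of the left side is positive and
finite, and $\beta\ge b+s(v-\alpha)$ throughout $K$. Taking
$A=\{z:L_x(z,\lambda)=1\}$ and the supremum over $\tilde x$ gives
(\ref{eq:affine}).

(ii) On the real line, add exponential noise of mean $1$, and let
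$\B(x)=[x-\log2,\,x+\log2]$. Let $\beta$ and $v$ be the clean and perturbed
probabilities of an event. After a shift to the right, the perturbed density is at
most twice the clean density, so $v\le2\beta$. After a shift to the left, the clean
density is at most twice the perturbed one, so $1-\beta\le2(1-v)$. Hence
\[
 \cu(\beta)=\max\Bigl\{\min(1,2\beta),\frac{1+\beta}2\Bigr\},
 \qquad
 \cl(v)=\min\Bigl\{\frac v2,\max(0,2v-1)\Bigr\}
\]
are certified. For $\alpha=2/3$ we have $\cl(\alpha)=1/3$ and $\cu(1/3)=\alpha$.

Let the data be i.i.d.\ uniform on $\{0,4\}$, and let
$L(z,\lambda)=\I\{\log2\le z<4,\ \lambda<1\}$. The mean clean loss at $\lambda=0$
is $\frac12(\frac12-e^{-4})<\frac13$, so $\Pr[\lambda^*=0]\to1$. Let the adversary
move $0$ to $\log2$ and $4$ to $4-\log2$. Its expected loss tends to
\[
 \tfrac12(1-2e^{-4})+\tfrac12\cdot\tfrac12=\tfrac34-e^{-4}>\tfrac23 .
\]
By Proposition~\ref{prop:main}, these bounds cannot have the form
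(\ref{eq:bounds}).
\end{proof}

\section{Related Works}
\label{sec:related}

\paragraph{Robust conformal prediction.}
Propositions 1--3 and the anchored losses are due to \citet{proxc}. The
single-sample method originates with \citet{rcp1}. They prove convexity of the
certificate by duality, and sketch a second argument that sorts regions by
likelihood ratio and solves a fractional knapsack problem. Our proof never solves
the optimization in (\ref{eq:bounds}). For Monte Carlo error, \citet{bincp} and
\citet{proxc} take a union bound over the calibration set. The closest precedent
for our treatment of (H) is \citet{yan}. They use the Monte Carlo estimate itself
as a conformity score, and apply Hoeffding's inequality at the clean and perturbed
test points. We apply this idea to a whole curve of confidence bounds, where it
also removes the difficulty of selecting $\lambda$.

\paragraph{Conformal risk control.}
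The bound $\E[U_{n+1}(\lambda^*)]\le b$ is Theorem~1 of \citet{crc}, whose proof
compares $\lambda^*$ with a threshold fitted to all $n+1$ points. \citet{stable}
recasts that proof in leave-one-out form. The chain (\ref{eq:loo}) is a small
variation, in which the least leave-one-out threshold takes the place of the
full-data threshold.

\paragraph{Randomized smoothing and hypothesis testing.}
That tests can be mixed is the classical reason why trade-off curves are convex;
see, for example, \citet{gdp}. Our choice of $s$ is the textbook construction of a
supporting line, carried out only at $\alpha$. Affine comparisons between clean and
perturbed probabilities are familiar from differential privacy, and were used for
certification by \citet{pixeldp} and \citet{fdiv}. \citet{zhu} show that a privacy
mechanism may have no single worst-case pair of inputs.
Proposition~\ref{prop:scope}(ii) shows the effect of the same phenomenon on
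single-sample calibration.

\end{document}
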